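\documentclass[11pt,oneside]{amsart}
\title[A square-root barrier for Gaussian reservoirs]{A square-root barrier for the separation capacity of Gaussian reservoirs of arbitrary architecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\xbf}{\mathbf{x}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\Kbb}{\mathbb{K}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
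\newcommand{\MC}{\mathrm{MC}}
\newcommand{\Capa}{\mathrm{Cap}}

\begin{document}

\begin{abstract}
A linear reservoir with $N$ neurons and well-chosen weights can keep $N$ consecutive inputs well separated. We determine how close to this one can come with centred Gaussian weights, when the designer is free to choose the graph, the variance of every weight, the correlations within each row and the input mask. For complex weights, we allow all circularly symmetric correlations.

We prove that every such architecture meets a square-root barrier. For a reservoir that does not expand distances, separating all time series of length $T$ at a fixed resolution, with probability $1-\delta$, requires of order $T^2\log(1/\delta)$ neurons, and this many suffice. If the reservoir is stable with probability $1-\delta$, where $e^{-N}\leq\delta\leq N^{-2}$, then the best possible number of directions separated at resolution $\eps$ is of order $\min\{N,\log(1/\eps)\sqrt{N/\log(1/\delta)}\}$. In the complex case we also find the asymptotic constant, which is $\sqrt2$. A layered delay line is optimal throughout.

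The proofs rest on an exact identity for Gaussian matrices. Rescaling the matrix affects the law of its response at one frequency, or of a randomly chosen eigenvalue, only through one gamma variable of shape $N$. As a by-product, the one-point form of Kostlan's theorem extends to every variance profile.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Random reservoirs and the choice of an architecture}
In reservoir computing (\cite{JH,MNM}), a time series is fed to a recurrent network whose weights are drawn at random and then frozen. Only a readout of the final state is trained. For a linear reservoir with connectivity matrix $W$ of size $N\times N$ and input mask $u$, the state associated with a scalar time series $\xbf=(x_t)_{0\leq t\leq T}$ is
\begin{equation}\label{eq:state}
f(\xbf,W)=\sum_{t=0}^T W^tu\,x_{T-t}.
\end{equation}
The readout can distinguish two inputs only if their states are far enough apart. This motivated Boutaib \cite{Bou} to study the \emph{separation capacity} of the map \eqref{eq:state}, and to ask how it depends on the dimension, the scaling and the structure of a Gaussian connectivity matrix.

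Behind such comparisons lies a design problem. One may make the network sparse, modular or feedforward, give each weight its own variance, or correlate the weights. Which choice separates best, and how good is the best choice?

\subsection{Existing theory and current limitations}
The analysis in \cite{Bou} is carried out in expectation. It shows that $\Ebb\|f(\xbf,W)\|_2^2$ is governed by a generalised matrix of moments $B_{T,N}$, and compares the spectrum of this matrix for symmetric and i.i.d.\ Gaussian weights. Among the problems left open there are separation with high probability and uniformly over the inputs, the joint limit in $T$ and $N$, and the direct optimisation of separation capacity.

A second line of work concerns memory capacity (\cite{Jae}). Without noise, it equals the rank of the controllability matrix (\cite{GGO}), and so it is $N$ for generic weights. The much smaller values seen in practice come from the poor conditioning of that matrix (\cite{BGO}). Delay lines, cycles and orthogonal matrices avoid this difficulty and have a usable memory proportional to $N$ (\cite{WLS,RT}).

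The scale $\sqrt N$ has already appeared in two settings. For i.i.d.\ complex Gaussian weights of variance $1/N$, Bar et al.\ \cite{BSAKG} showed that $\Ebb\|W^tu\|_2^2$ blows up beyond this time scale. Seleznova \cite{Sel} then computed this expectation exactly and identified $t\asymp\sqrt N$ as the critical regime. These results concern one ensemble and rely on its invariance. Much earlier, Ganguli, Huh and Sompolinsky \cite{GHS} found a memory lifetime of order $\sqrt N$, achieved by a feedforward chain of layers, when noise is injected at every step and the activity is bounded. That limit is caused by the accumulation of noise and also affects deterministic matrices. The dynamics \eqref{eq:state} are noiseless, and a deterministic delay line separates $N$ inputs perfectly.

None of these results excludes a Gaussian architecture that separates a number of inputs proportional to $N$. For a general variance profile, we know of no earlier upper bound other than $N$.

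\subsection{Understanding separation through rescaling}
Our approach does not require any computation specific to the architecture. Suppose that a reservoir does not expand distances and separates all inputs of length $T$. Its response to a geometric input of ratio $r$ is the vector $(I-rW)^{-1}u$. The squared norm of this vector is of order $1/(1-r)$ as long as $1-r$ is at least of order $1/T$. Observing the response therefore reveals whether $W$ has been multiplied by $1-C/T$.

The matrix $W$ may have $N^2$ independent entries, which are enough to detect a rescaling by $1-C/N$. We show, however, that the response carries no more information on the scale of $W$ than a sample of $N$ complex Gaussian variables carries on its own variance. Such a sample cannot detect a relative change much smaller than $N^{-1/2}$. Hence $T$ is at most of order $\sqrt N$.

\subsection{Contributions and organisation of the paper}
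Our main result is the solution, up to constants, of the design problem over all Gaussian architectures.

\textbf{Section \ref{sec:notations}} defines the class of reservoirs and the measures of separation. \textbf{Section \ref{sec:dilation}} proves the identity behind the argument above (Theorem \ref{thm:dilation}). It implies that the squared modulus of a randomly chosen eigenvalue always contains an independent gamma factor of shape $N$ (Corollary \ref{cor:kostlan}).

\textbf{Section \ref{sec:barrier}} establishes the barrier. At any fixed resolution, the probability of separating all inputs of length $T$ without expanding distances tends to zero as $T/\sqrt N\to\infty$, uniformly over all architectures (Theorem \ref{thm:horizon}). This also holds for non-linear reservoirs with activation $\tanh$. Moreover, a Gaussian reservoir that is stable with high probability must forget exponentially fast, at a rate at least of order $N^{-1/2}$ (Theorem \ref{thm:forgetting}). This bounds both the number of separated directions and the memory capacity under observation noise.

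\textbf{Section \ref{sec:optimal}} shows that a layered delay line matches these bounds. The least dimension needed to separate inputs of length $T$ with probability $1-\delta$ is of order $T^2\log(1/\delta)$ (Theorem \ref{thm:dimension}). The best number of directions separated at resolution $\eps$ is determined up to universal constants in Theorem \ref{thm:minimax}. For complex weights, in the asymptotic regime specified there, it is
\[
(1+o(1))\,\log(1/\eps)\sqrt{\frac{2N}{\log(1/\delta)}}.
\]
Finally, \textbf{Section \ref{sec:conclusion}} describes what these results leave open.

\section{Notations and general remarks}\label{sec:notations}
Throughout, $N\geq2$. Weights and inputs take values in $\Kbb\in\{\Rbb,\Cbb\}$. A standard complex Gaussian variable has density $\pi^{-1}e^{-|z|^2}$. We write $\varrho(A)$ for the spectral radius of a matrix $A$, and $\gamma_m$ for a random variable with density $x^{m-1}e^{-x}/\Gamma(m)$ on $(0,\infty)$. The letters $c$ and $C$ denote positive universal constants.

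\begin{definition}\label{def:gaussian}
A random matrix $W\in\Kbb^{N\times N}$ is \emph{admissible} in either of the following cases.
\begin{itemize}
\item $\Kbb=\Rbb$, and the rows of $W$ are independent centred Gaussian vectors with arbitrary, possibly singular, covariance matrices.
\item $\Kbb=\Cbb$, and $W=\sum_kg_kA_k$ for finitely many deterministic matrices $A_k$ and independent standard complex Gaussian variables $g_k$.
\end{itemize}
A random pair $(W,u)\in\Kbb^{N\times N}\times\Kbb^N$ is a \emph{Gaussian reservoir} if there is a $\sigma$-field for which $u$ is measurable and conditionally on which $W$ is admissible.
\end{definition}

This class contains independent Gaussian weights with any variance profile, on any directed graph, whether deterministic or random. It contains independent Laplace, Student or symmetric stable weights, since these laws are Gaussian scale mixtures. In the complex case it also contains Toeplitz and circulant matrices and other forms of weight sharing. Real symmetric Gaussian matrices are not covered. Their Gram matrices are Hankel matrices of moments, which have logarithmic numerical rank for deterministic reasons (\cite{BT}).

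Up to reversing the order of the inputs, the map \eqref{eq:state} is given by the matrix
\[
K_T=[u,Wu,\ldots,W^Tu].
\]
Let $\sigma_0(K_T)\geq\cdots\geq\sigma_T(K_T)$ be the square roots of the eigenvalues of $K_T^*K_T$, and let $\|K\|=\sup_T\sigma_0(K_T)$. When $\|K\|<\infty$, we regard $K=[u,Wu,\ldots]$ as an operator on $\ell^2$.

\begin{definition}\label{def:separation}
Let $0<\eps<1$, $0<\delta<1$ and $T\geq1$.
\begin{itemize}
\item The reservoir \emph{separates up to time $T$ at resolution $\eps$} on the event
\[
\Scal(T,\eps)=\{\|K\|\leq1\text{ and }\sigma_T(K_T)\geq\eps\}.
\]
\item Its \emph{number of separated directions} is $d_\eps=\sup_T|\{j:\sigma_j(K_T)\geq\eps\}|$.
\item It is \emph{$\delta$-stable} if $\Pbb(\varrho(W)<1\text{ and }\|K\|\leq1)\geq1-\delta$.
\end{itemize}
\end{definition}

Thus $d_\eps\leq N$ is the largest dimension of a space of time series on which
\begin{equation}\label{eq:lower}
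\|f(\xbf,W)-f(\xbf',W)\|_2\geq\eps\|\xbf-\xbf'\|_2.
\end{equation}
On $\Scal(T,\eps)$, this inequality holds on all of $\Kbb^{T+1}$. The condition $\varrho(W)<1$ is the usual echo state property. The condition $\|K\|\leq1$ says that distances are not expanded, whatever the length of the input. Some upper bound is needed, since otherwise one could obtain \eqref{eq:lower} by inflating $u$. The value $1$ is a normalisation: a bound $M$ reduces to it on replacing $(u,\eps)$ by $(u/M,\eps/M)$.

We also consider memory in the sense of \cite{Jae}. Suppose that the input is white noise of unit variance and that the state is observed with independent isotropic noise of variance $\eps^2$. The proportion of the variance of the input at lag $t$ recovered by the best linear readout, and the total memory capacity, are
\[
m_\eps(t)=(W^tu)^*(KK^*+\eps^2I)^{-1}W^tu,\qquad \MC_\eps=\sum_{t\geq0}m_\eps(t).
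\]
The numbers $m_\eps(t)$ are the diagonal entries of $\Pi=K^*(KK^*+\eps^2I)^{-1}K$, and
\begin{equation}\label{eq:Pi}
0\leq a^*\Pi a\leq\min\left(\|a\|_2^2,\ \eps^{-2}\|Ka\|_2^2\right)\quad\text{for all }a\in\ell^2.
\end{equation}

Finally, the \emph{response} of the reservoir at $z\in\Cbb$ is
\[
y(z)=(I-zW)^{-1}u.
\]
For fixed $z$ it exists almost surely, because $\det(I-zW)$ is a polynomial in the underlying Gaussian variables that equals $1$ at the origin. If $\|K\|\leq1$ and $|z|<1$, then
\begin{equation}\label{eq:response}
y(z)=K(1,z,z^2,\ldots)^\top,\qquad \|y(z)\|_2^2\leq\frac1{1-|z|^2}.
\end{equation}

\begin{remark}\label{rem:delay}
No barrier can be detected from the matrix of moments $B_{T,N}=\Ebb K_T^*K_T$. Let $u$ be the first basis vector, and let the only non-zero entries of $W$ be independent standard Gaussian variables $W_{t+1,t}=g_t$. Then $B_{N-1,N}$ is the identity, while the realised singular values $|g_1\cdots g_t|$ decay exponentially. If the $g_t$ are replaced by random signs, then $B_{N-1,N}$ is unchanged and $K_{N-1}$ becomes an isometry.
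\end{remark}

\section{Rescaling a Gaussian matrix}\label{sec:dilation}

\subsection{Generalities}
\begin{notation}
We denote by $\Mcal$ the set of functions $P:(0,\infty)\to[0,\infty)$ of the form
\begin{equation}\label{eq:M}
P(s)=s^{-N}\int_{[0,\infty)}e^{-x/s}\,\mu(dx),
\end{equation}
where $\mu$ is a positive measure.
\end{notation}

By the Hausdorff--Bernstein--Widder theorem (\cite[Chapter IV]{Wid}), a finite function $g$ on $(0,\infty)$ is the Laplace transform of a positive measure on $[0,\infty)$ if and only if
\[
\sum_{j=0}^n(-1)^j\binom nj g(b+ja)\geq0\quad\text{for all }n\geq0\text{ and }a,b>0.
\]
Apply this to $g(b)=b^{-N}P(1/b)$. It follows that $\Mcal$ is closed under pointwise limits and under integration of a parameter against a positive measure, provided that the result is finite. Note also that
\begin{equation}\label{eq:basic}
s\mapsto s^{k-N}e^{-q/s}\quad\text{belongs to }\Mcal\text{ for all }q\geq0\text{ and all integers }k\geq0.
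\end{equation}
Here $\mu$ is the Dirac mass at $q$ if $k=0$, and has density $(x-q)^{k-1}/(k-1)!$ on $(q,\infty)$ otherwise.

We use the Kac--Rice formula in the following form (\cite[Theorem 6.2]{AW}). Let $U\subset\Rbb^d$ be open and let $Z:U\to\Rbb^d$ be a Gaussian field with $C^1$ paths. Assume that each $Z(x)$ has a density $p_{Z(x)}$ and that, almost surely, the differential $DZ$ is invertible at every zero of $Z$. Then, for every Borel set $B\subset U$,
\begin{equation}\label{eq:KR}
\Ebb\,|\{x\in B:Z(x)=0\}|=\int_Bp_{Z(x)}(0)\,\Ebb\big[\,|\det DZ(x)|\;\big|\;Z(x)=0\big]\,dx.
\end{equation}
Counting eigenpairs by such formulas is a known method, see \cite{EKS,Fyo}. The orthogonality argument in the next proof is the classical one for second moments of characteristic polynomials, used for instance in \cite{BCG}. For a general covariance, the integrand in \eqref{eq:KR} has no usable closed form. Our observation is that its dependence on the scale of $W$ always has the same shape.

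\begin{lemma}\label{lem:density}
Let $W$ be admissible and have a density on $\Kbb^{N\times N}$. Let $\Phi,\Theta:\Cbb^N\to\Cbb^N$ be holomorphic polynomial maps, and let $U$ be the open set where $\operatorname{Re}\Phi(x)$ and $\operatorname{Im}\Phi(x)$ are linearly independent. For $s>0$, put
\[
Z_s(x)=\sqrt s\,W\Phi(x)-\Theta(x).
\]
Then, for each $x\in U$, the vector $Z_s(x)$ has a density on $\Cbb^N=\Rbb^{2N}$. If $\kappa_s(x)$ denotes the integrand of \eqref{eq:KR} for $Z_s$, then $s\mapsto\kappa_s(x)$ belongs to $\Mcal$.
\end{lemma}

\begin{proof}
Fix $x\in U$. The real-linear map $A\mapsto A\Phi(x)$ sends $\Kbb^{N\times N}$ onto $\Cbb^N$. Hence $W\Phi(x)$ is a non-degenerate centred Gaussian vector in $\Rbb^{2N}$, and
\begin{equation}\label{eq:gausspart}
p_{Z_s(x)}(0)=a\,s^{-N}e^{-q/s},
\end{equation}
where $a>0$ and $q\geq0$ do not depend on $s$.

By Gaussian regression, $W=\mathcal L(W\Phi(x))+W^\perp$. Here $\mathcal L$ is a deterministic real-linear map, and $W^\perp$ is independent of $W\Phi(x)$ and has the law of $W$ conditioned on $W\Phi(x)=0$. Conditionally on $Z_s(x)=0$, the matrix $\sqrt s\,W$ therefore has the law of $\mathcal L(\Theta(x))+\sqrt s\,W^\perp$. The complex Jacobian matrix of $Z_s$ at $x$ then has the law of
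\[
R+\sqrt s\,W^\perp\Phi'(x),\qquad\text{where }R=\mathcal L(\Theta(x))\Phi'(x)-\Theta'(x).
\]
The matrix $R$ is deterministic and does not depend on $s$.

For $S\subset\{1,\ldots,N\}$, let $\Delta_S$ be the determinant of the matrix whose rows with index in $S$ are those of $W^\perp\Phi'(x)$ and whose other rows are those of $R$. By multilinearity,
\[
\det\big(R+\sqrt s\,W^\perp\Phi'(x)\big)=\sum_Ss^{|S|/2}\Delta_S.
\]
We claim that $\Ebb\,\Delta_S\overline{\Delta_{S'}}=0$ when $|S|\neq|S'|$.

\noindent\textbf{Case 1:} $\Kbb=\Rbb$. The constraint $W\Phi(x)=0$ acts on each row separately, so the rows of $W^\perp$ are independent and centred. Some index $i$ belongs to exactly one of $S$ and $S'$. The product $\Delta_S\overline{\Delta_{S'}}$ is linear in the $i$-th row of $W^\perp$, and thus has mean zero.

\noindent\textbf{Case 2:} $\Kbb=\Cbb$. Multiplication by $e^{i\alpha}$ preserves both the law of $W$ and the constraint, so it preserves the law of $W^\perp$. It multiplies $\Delta_S\overline{\Delta_{S'}}$ by $e^{i\alpha(|S|-|S'|)}$, and the mean is again zero.

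The real Jacobian determinant of a holomorphic map is the squared modulus of the complex one. Using \eqref{eq:gausspart}, we obtain
\[
\kappa_s(x)=a\,s^{-N}e^{-q/s}\sum_{k=0}^Ns^k\,\Ebb\Big|\sum_{|S|=k}\Delta_S\Big|^2,
\]
and we conclude by \eqref{eq:basic}.
\end{proof}

\subsection{A hidden gamma variable}
The following theorem is the basis of all our upper bounds on separation.

\begin{theorem}\label{thm:dilation}
Let $(W,u)$ be a Gaussian reservoir of dimension $N$. Let $(X_r)_{r>0}$ be one of the following families.
\begin{enumerate}
\item[(i)] $X_r=y(rz)$, where $z\in\Cbb\setminus\{0\}$ is fixed.
\item[(ii)] $X_r=r\lambda$, where $\lambda$ is chosen uniformly among the $N$ eigenvalues of $W$, counted with multiplicity.
\end{enumerate}
Then, for every Borel set $E$, there is a measurable function $F:(0,\infty)\to[0,1]$ such that
\[
\Pbb(X_r\in E)=\Ebb\,F(r^2\gamma_N)\quad\text{for all }r>0.
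\]
\end{theorem}

\begin{proof}
We first show that $s\mapsto\Pbb(X_{\sqrt s}\in E)$ belongs to $\Mcal$. As $\Mcal$ is closed under averaging, we may assume for this purpose that $W$ is admissible and that $u$ is deterministic.

\noindent\textbf{Step 1: a regularised model.} Let $W'$ have i.i.d.\ standard Gaussian entries in $\Kbb$. Let the vector $\zeta$ and the matrix $G$ have i.i.d.\ standard complex Gaussian entries, even when $\Kbb=\Rbb$. Take $W$, $W'$, $\zeta$ and $G$ independent. For $\tau>0$, the matrix $W_\tau=W+\tau W'$ is admissible and has a density. We apply Lemma \ref{lem:density} to it.

In case (i), let $Y_s^\tau=(I-\sqrt s\,zW_\tau)^{-1}(u+\tau\zeta)$, and take
\[
\Phi(x)=zx,\qquad\Theta(x)=x-u-\tau\zeta.
\]
For fixed $s$, almost surely, $Y_s^\tau$ is the only zero of $Z_s$ and $DZ_s$ is invertible. Given $W_\tau$, the vector $Y_s^\tau$ has a density. The complement of $U$ is Lebesgue-null because $N\geq2$, so $Y_s^\tau\in U$ almost surely. Applying \eqref{eq:KR} conditionally on $\zeta$ gives
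\[
\Pbb(Y_s^\tau\in E)=\Ebb\int_{U\cap E}\kappa_s(x)\,dx.
\]

In case (ii), let $Y_s^\tau$ be a uniformly chosen eigenvalue of $A=\sqrt s\,W_\tau+\tau G$, and take
\[
\Phi(x)=(1,x_2,\ldots,x_N)^\top,\qquad\Theta(x)=(x_1I-\tau G)\Phi(x).
\]
Then $Z_s(x)=(A-x_1I)\Phi(x)$, so the zeros of $Z_s$ are eigenpairs of $A$. The law of $A$ is absolutely continuous with respect to that of $G$. The latter has simple eigenvalues and is invariant under unitary conjugation, so its eigenvectors almost surely avoid any given null subset of complex projective space. Hence, almost surely, $A$ has simple eigenvalues, and none of its eigenvectors has a vanishing first coordinate or is proportional to a real vector. The $N$ eigenvalues thus correspond to exactly $N$ zeros of $Z_s$ in $U$.

These zeros are non-degenerate. Indeed, a vector in the kernel of $DZ_s(x)$ is a pair $(\nu,w)\in\Cbb\times\Cbb^N$ with $w_1=0$ and $(A-x_1I)w=\nu\Phi(x)$. Then $(A-x_1I)^2w=0$. Since $x_1$ is a simple eigenvalue, $w$ is proportional to $\Phi(x)$, which forces $w=0$ and $\nu=0$. Applying \eqref{eq:KR} conditionally on $G$ gives
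\[
\Pbb(Y_s^\tau\in E)=\frac1N\,\Ebb\int_{U\cap\{x_1\in E\}}\kappa_s(x)\,dx.
\]

In both cases, Lemma \ref{lem:density} shows that $s\mapsto\Pbb(Y_s^\tau\in E)$ belongs to $\Mcal$. Integrating over level sets, so does $s\mapsto\Ebb\,g(Y_s^\tau)$ for every Borel function $g$ with values in $[0,1]$.

\noindent\textbf{Step 2: removing the regularisation.} For each $s$, the variable $Y_s^\tau$ converges in law to $X_{\sqrt s}$ as $\tau\to0$, by continuity of the inverse and of the spectrum. Hence $s\mapsto\Ebb\,g(X_{\sqrt s})$ belongs to $\Mcal$ for every continuous $g$ with values in $[0,1]$. The set of $[0,1]$-valued Borel functions with this property is closed under pointwise limits. It therefore contains all of them, and in particular the indicator of $E$.

\noindent\textbf{Step 3: the function $F$.} Let $\mu$ and $\mu'$ represent, as in \eqref{eq:M}, the probabilities of $E$ and of its complement. These probabilities sum to $1$, so the Laplace transform of $\mu+\mu'$ is $b\mapsto b^{-N}$. By injectivity of the Laplace transform,
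\[
(\mu+\mu')(dx)=\frac{x^{N-1}}{(N-1)!}\,dx.
\]
Let $F$ be the density of $\mu$ with respect to $\mu+\mu'$. Then $0\leq F\leq1$, and \eqref{eq:M} reads $\Pbb(X_{\sqrt s}\in E)=\Ebb\,F(s\gamma_N)$.
\end{proof}

\begin{remark}
For complex i.i.d.\ entries, polar coordinates give such a representation for any function of $rW$, with $\gamma_{N^2}$ in place of $\gamma_N$. The content of the theorem is the reduction from $N^2$ to $N$. It cannot be reduced further. If $W$ is diagonal with standard complex Gaussian entries and $u=(1,\ldots,1)^\top$, then $\sum_i|1-1/y_i(r)|^2$ has exactly the law of $r^2\gamma_N$.
\end{remark}

Kostlan \cite{Kos} proved that, for standard complex i.i.d.\ entries, the set of squared moduli of the eigenvalues has the law of $\{\gamma_1,\ldots,\gamma_N\}$ with independent variables; see \cite{AS} for products of such matrices. For $k<N$, the variable $\gamma_k$ is distributed as the product of $\gamma_N$ and an independent beta variable. A randomly chosen squared modulus thus has $\gamma_N$ as a factor. This feature turns out to be general.

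\begin{corollary}\label{cor:kostlan}
Let $\lambda$ be a uniformly chosen eigenvalue of an admissible $N\times N$ matrix. Then $|\lambda|^2$ has the law of $\xi\gamma_N$ for some random variable $\xi\geq0$ independent of $\gamma_N$.
\end{corollary}

\begin{proof}
Let $F$ be given by Theorem \ref{thm:dilation} for the closed unit disc. For $a>1$,
\[
\Pbb(1<r^2|\lambda|^2\leq a)=\Ebb\big[F(r^2\gamma_N/a)-F(r^2\gamma_N)\big].
\]
By the theorem applied to this annulus, and injectivity of the Laplace transform, $F(x/a)\geq F(x)$ for almost every $x$. Every mollification of $F$ in the variable $\log x$ is therefore non-increasing, and we may take $F$ non-increasing and left-continuous. Letting $r\to0$ gives $F(0^+)=1$. Thus there is a variable $\xi\geq0$ with $\Pbb(\xi\leq t)=F(1/t)$ for $t>0$. Taking it independent of $\gamma_N$, we get $\Pbb(r^2|\lambda|^2\leq1)=\Pbb(r^2\xi\gamma_N\leq1)$ for all $r>0$.
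\end{proof}

Results such as \cite{AEK,Han} locate the edge of the spectrum under assumptions on the variance profile. Corollary \ref{cor:kostlan} goes in the other direction: whatever the profile, the mean radial distribution of the eigenvalues is blurred on the relative scale $N^{-1/2}$.

\subsection{Comparing two scales}
We now deduce three inequalities from Theorem \ref{thm:dilation}. The arguments are standard ones for an exponential family (see e.g.\ \cite{BLM}).

\begin{notation}
For $0<\delta<p<1$, we write
\begin{equation}\label{eq:h}
h(\delta,p)=\log\frac{\sqrt{2N}+\sqrt{\log(1/\delta)}}{\sqrt{2N}+\sqrt{\log(1/p)}}>0.
\end{equation}
\end{notation}

\begin{lemma}\label{lem:compare}
In the setting of Theorem \ref{thm:dilation}, let $P(r)=\Pbb(X_r\in E)$. Let $r,h>0$ and $r'=e^hr$.
\begin{enumerate}
\item[(a)] $|P(r')-P(r)|\leq h\sqrt N$.
\item[(b)] If $P(r)\leq\delta$ and $P(r')\geq1-\delta$, with $0<\delta<\frac12$, then $Nh^2\geq\log\frac1{4\delta(1-\delta)}$.
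\item[(c)] If $0<\delta<p<1$, $P(r)\leq\delta$ and $h=h(\delta,p)$, then $P(r')\leq p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q_r$ be the density of $r^2\gamma_N$. Differentiating $P(r)=\int Fq_r$ gives
\begin{equation}\label{eq:derivative}
rP'(r)=2\,\Ebb\big[F(r^2\gamma_N)(\gamma_N-N)\big].
\end{equation}
Since $\gamma_N$ has mean and variance $N$, we may replace $F$ by $F-\frac12$ and obtain $|rP'(r)|\leq\sqrt N$. This proves (a).

A direct computation gives $\int\sqrt{q_rq_{r'}}=(\cosh h)^{-N}\geq e^{-Nh^2/2}$. Split this integral with the weights $F$ and $1-F$, and apply the Cauchy--Schwarz inequality to each part. Under the assumptions of (b),
\[
e^{-Nh^2/2}\leq\sqrt{P(r)P(r')}+\sqrt{(1-P(r))(1-P(r'))}\leq2\sqrt{\delta(1-\delta)}.
\]
The last inequality holds because the middle term is $\cos(\arcsin\sqrt{P(r')}-\arcsin\sqrt{P(r)})$. This proves (b).

For (c), if $P$ vanishes somewhere then $F=0$ almost everywhere and there is nothing to prove. Otherwise $0<P<1$ everywhere. Put $\ell=\log(1/P)$. For $0<\theta<1$,
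\[
\log\Ebb\,e^{\theta(\gamma_N-N)}=N(-\log(1-\theta)-\theta)\leq\frac{N\theta^2}{2(1-\theta)}.
\]
Apply Jensen's inequality under the probability measure with density $F(r^2\gamma_N)/P(r)$, and use $F\leq1$. This gives
\[
\frac{\Ebb[F(r^2\gamma_N)(\gamma_N-N)]}{P(r)}\leq\inf_{0<\theta<1}\left(\frac\ell\theta+\frac{N\theta}{2(1-\theta)}\right)=\ell+\sqrt{2N\ell}.
\]
By \eqref{eq:derivative}, $-r(\sqrt\ell)'\leq\sqrt\ell+\sqrt{2N}$. Hence $r\mapsto r\big(\sqrt{2N}+\sqrt{\ell(r)}\big)$ is non-decreasing. Comparing its values at $r$ and $r'$ gives $\ell(r')\geq\log(1/p)$.
\end{proof}

\section{The square-root barrier}\label{sec:barrier}

\subsection{The separation horizon}
We start with separation of all time series of a given length. The next lemma is deterministic. It shows that the response of a separating reservoir reveals the scale of $W$.

\begin{lemma}\label{lem:window}
On $\Scal(T,\eps)$, for every $a$ such that $\log(3/\eps)/T\leq a\leq\frac12$ and $y(e^{-a})$ exists,
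\[
\frac{\eps^2}{8a}\leq\|y(e^{-a})\|_2^2\leq\frac1a.
\]
\end{lemma}

\begin{proof}
Let $r=e^{-a}$, so that $a\leq1-r^2\leq2a$ and $r^{T+1}\leq\eps/3$. The upper bound follows from \eqref{eq:response}. For the lower bound, split $(r^t)_{t\geq0}$ into its first $T+1$ terms and the rest. Then
\[
\sqrt{1-r^2}\,\|y(r)\|_2\geq\eps\sqrt{1-r^{2T+2}}-r^{T+1}\geq\frac{\sqrt8-1}3\,\eps\geq\frac\eps2.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:horizon}
Let $(W,u)$ be any Gaussian reservoir of dimension $N$. Let $0<\eps<1$ and $\ell_\eps=\log(3/\eps)$.
\begin{enumerate}
\item[(i)] If $T>2\ell_\eps\sqrt N$, then
\[
\Pbb(\Scal(T,\eps))\leq\frac{4\ell_\eps}{\log\big(T/(2\ell_\eps\sqrt N)\big)}.
\]
\item[(ii)] If $T\geq18\ell_\eps/\eps^2$ and $\Pbb(\Scal(T,\eps))\geq1-\delta$, with $0<\delta<\frac12$, then
\[
N\geq\frac{\eps^4}{81\ell_\eps^2}\,T^2\log\frac1{4\delta(1-\delta)}.
\]
\end{enumerate}
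\end{theorem}

\begin{proof}
For $j\geq0$, put
\[
a_j=\frac{\ell_\eps}T\left(\frac9{\eps^2}\right)^j,\qquad I_j=\left[\frac{\eps^2}{8a_j},\frac1{a_j}\right].
\]
The intervals $I_j$ are pairwise disjoint. By Lemma \ref{lem:window}, if $a_j\leq\frac12$, then $\|y(e^{-a_j})\|_2^2\in I_j$ almost surely on $\Scal(T,\eps)$.

For (i), let $J$ be the number of indices $j$ with $a_j\leq1/(2\sqrt N)$. As $9/\eps^2=e^{2\ell_\eps}$, we have $2\ell_\eps J\geq\log(T/(2\ell_\eps\sqrt N))$. By Lemma \ref{lem:compare}(a),
\[
J\,\Pbb(\Scal(T,\eps))\leq\sum_{j<J}\Pbb\big(\|y(e^{-a_j})\|_2^2\in I_j\big)
\leq\sum_{j<J}\Big(\Pbb\big(\|y(1)\|_2^2\in I_j\big)+a_j\sqrt N\Big)\leq1+\frac9{16}\leq2.
\]

For (ii), the assumption on $T$ gives $a_1\leq\frac12$. The event $\{\|y(r)\|_2^2\in I_0\}$ then has probability at most $\delta$ for $r=e^{-a_1}$, and at least $1-\delta$ for $r=e^{-a_0}$. Apply Lemma \ref{lem:compare}(b) with $h=a_1-a_0\leq9\ell_\eps/(\eps^2T)$.
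\end{proof}

\begin{remark}\label{rem:nonlinear}
Theorem \ref{thm:horizon} also holds for real non-linear reservoirs $f_t=\phi(Wf_{t-1}+ux_t)$ with $f_{-1}=0$, provided that $\phi(0)=0$ and $\phi$ is differentiable at $0$. Here $\Scal(T,\eps)$ is the event that the state map is $1$-Lipschitz for every input length and satisfies \eqref{eq:lower} on $\Rbb^{T+1}$. Both inequalities pass to the differential at the zero input. That differential is the state map of the Gaussian linear reservoir $(\phi'(0)W,\phi'(0)u)$.
\end{remark}

The loss of separation is not confined to a few exceptional inputs. It affects the memory function on average.

\begin{proposition}\label{prop:average}
Let $(W,u)$ be a Gaussian reservoir with $\Pbb(\|K\|>1)\leq\delta$, and let $0<\delta<p<1$. Then, for all $T\geq1$ and $\eps>0$,
\[
\Ebb\left[\mathbf 1_{\{\|K\|\leq1\}}\,\frac1T\sum_{t=0}^{T-1}m_\eps(t)\right]\leq e^2\left(2p+\frac{1+1/h(\delta,p)}{\eps^2T}\right).
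\]
\end{proposition}

\begin{proof}
Let $h=h(\delta,p)$, $r=e^{-1/T}$ and $a_\theta=(r^te^{it\theta})_{t\geq0}$, so that $\|a_\theta\|_2^2\leq2T$. On $\{\|K\|\leq1\}$, Inequality \eqref{eq:Pi} gives
\[
e^{-2}\sum_{t<T}m_\eps(t)\leq\sum_{t\geq0}r^{2t}m_\eps(t)=\int_0^{2\pi}a_\theta^*\Pi a_\theta\,\frac{d\theta}{2\pi}
\leq\int_0^{2\pi}\min\left(2T,\frac{\|y(re^{i\theta})\|_2^2}{\eps^2}\right)\frac{d\theta}{2\pi}.
\]
By \eqref{eq:response}, $\|y(re^{-h+i\theta})\|_2^2$ exceeds $1+1/h$ with probability at most $\delta$. By Lemma \ref{lem:compare}(c), $\|y(re^{i\theta})\|_2^2$ exceeds it with probability at most $p$. Taking expectations gives the result.
\end{proof}

For fixed $\delta<\frac12$ and $p=2\delta$, the quantity $h(\delta,p)$ is of order $N^{-1/2}$. So, over $T\gg\sqrt N$ lags, the average recovered variance is at most a constant times $\delta$.

\subsection{The number of separated directions}
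We now count all separated directions, wherever they lie in time. To do so, we need to turn a bound on the response at most frequencies into a bound on its integral. The next lemma, a classical consequence of the Takenaka--Malmquist basis (\cite{Wal}), serves this purpose.

\begin{lemma}\label{lem:rational}
Let $\eta>0$, let $A\in\Cbb^{N\times N}$ satisfy $\varrho(A)\leq e^{-\eta}$, and let $v\in\Cbb^N$. Then the function $g(\theta)=\|(I-e^{i\theta}A)^{-1}v\|_2^2$ satisfies
\[
\max_\theta g(\theta)\leq N\left(1+\frac2\eta\right)\int_0^{2\pi}g(\theta)\,\frac{d\theta}{2\pi}.
\]
\end{lemma}

\begin{proof}
Let $\lambda_1,\ldots,\lambda_N$ be the eigenvalues of $A$. By Cramer's rule, each coordinate of $(I-zA)^{-1}v$ belongs to the $N$-dimensional space of functions $Q(z)/\prod_j(1-\lambda_jz)$ with $\deg Q<N$. This space contains
\[
e_j(z)=\frac{\sqrt{1-|\lambda_j|^2}}{1-\lambda_jz}\prod_{k<j}\frac{z-\overline{\lambda_k}}{1-\lambda_kz},\qquad1\leq j\leq N.
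\]
Each factor of the product has modulus $1$ on the unit circle, and Cauchy's formula shows that the $e_j$ are orthonormal for $d\theta/2\pi$. On the circle,
\[
|e_j(z)|^2\leq\frac{1+|\lambda_j|}{1-|\lambda_j|}\leq1+\frac2\eta.
\]
Expand each coordinate in this basis, apply the Cauchy--Schwarz inequality, and sum over the coordinates.
\end{proof}

The next theorem shows that reliable stability forces exponential forgetting.

\begin{theorem}\label{thm:forgetting}
Let $(W,u)$ be a $\delta$-stable Gaussian reservoir of dimension $N$. Let $\delta<p<1$, $h=h(\delta,p)$ and $0<\eta<h$. With probability at least $1-Np(3+4/\eta)$, one has
\begin{equation}\label{eq:forgetting}
\varrho(W)<e^{-h},\qquad\sum_{t\geq0}e^{2(h-\eta)t}\|W^tu\|_2^2\leq2+\frac1\eta,
\end{equation}
and, simultaneously for all $0<\eps<1$,
\begin{equation}\label{eq:count}
\max(d_\eps,\MC_\eps)\leq\frac{\log(1/\eps)}{h-\eta}+3+\frac1\eta.
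\end{equation}
\end{theorem}

\begin{proof}
A uniformly chosen eigenvalue satisfies $\Pbb(|\lambda|\geq1)\leq\delta$. By Lemma \ref{lem:compare}(c), we have $\Pbb(e^h|\lambda|\geq1)\leq p$. Hence
\begin{equation}\label{eq:bad1}
\Pbb(\varrho(W)\geq e^{-h})\leq Np.
\end{equation}

Let $b=1+1/(2\eta)$, which is at least $1/(1-e^{-2\eta})$. By \eqref{eq:response}, $\Pbb(\|y(e^{-\eta+i\theta})\|_2^2>b)\leq\delta$ for every $\theta$. Put
\[
g(\theta)=\|y(e^{h-\eta+i\theta})\|_2^2.
\]
Lemma \ref{lem:compare}(c) gives $\Pbb(g(\theta)>b)\leq p$. Let $\nu$ be the normalised Lebesgue measure of $\{\theta:g(\theta)>b\}$, and let $\Lambda=N(1+2/\eta)$. By Fubini's theorem and Markov's inequality,
\begin{equation}\label{eq:bad2}
\Pbb\big(\nu>1/(2\Lambda)\big)\leq2\Lambda p.
\end{equation}

The bounds \eqref{eq:bad1} and \eqref{eq:bad2} sum to $Np(3+4/\eta)$. We work outside these two events. Then $A=e^{h-\eta}W$ satisfies $\varrho(A)<e^{-\eta}$. By Parseval's identity, the sum in \eqref{eq:forgetting} equals $V=\int g\,d\theta/2\pi$, which is finite. Lemma \ref{lem:rational} gives
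\[
V\leq b+\nu\max g\leq b+\nu\Lambda V\leq b+V/2.
\]
Thus $V\leq2b$, which proves \eqref{eq:forgetting}.

Let $t_0=\lceil\log(1/\eps)/(h-\eta)\rceil$. Then $\sum_{t\geq t_0}\|W^tu\|_2^2\leq\eps^2V$. Each $K_T$ is therefore the sum of a matrix of rank at most $t_0$ and a matrix with squared Frobenius norm at most $\eps^2V$. The latter has at most $V$ singular values that are at least $\eps$. Weyl's inequality gives $d_\eps\leq t_0+V$. Finally, \eqref{eq:Pi} gives $m_\eps(t)\leq\min(1,\eps^{-2}\|W^tu\|_2^2)$, so $\MC_\eps\leq t_0+V$ as well. This proves \eqref{eq:count}.
\end{proof}

\begin{corollary}\label{cor:barrier}
Let $e^{-N}\leq\delta\leq N^{-2}$ and $H=\sqrt{N/\log(1/\delta)}$. With probability at least $1-C\delta^{1/8}$, a $\delta$-stable Gaussian reservoir of dimension $N$ satisfies
\[
\varrho(W)\leq e^{-c/H},\qquad\sum_{t\geq0}\|W^tu\|_2^2\leq CH,\qquad
\max(d_\eps,\MC_\eps)\leq CH\log(e/\eps)\quad\text{for all }0<\eps<1.
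\]
\end{corollary}

\begin{proof}
Take $p=\delta^{7/8}$ and $\eta=h/2$ in Theorem \ref{thm:forgetting}. We have $1\leq H\leq\sqrt N$, and \eqref{eq:h} gives $h\geq c/H$. The exceptional probability is at most $CN^{3/2}\delta^{7/8}\leq C\delta^{1/8}$.
\end{proof}

\begin{remark}
In \cite{Bou}, the quality of separation is measured by the dominance ratio $\lambda_{\max}(B_{T,N})/\mathrm{tr}(B_{T,N})$, with small values being good. It can be as small as $1/N$ by Remark \ref{rem:delay}. On the event of Corollary \ref{cor:barrier}, its realised counterpart $\sigma_0(K_T)^2/\mathrm{tr}(K_T^*K_T)$ is at least $c\,\sigma_0(K_T)^2/H$ for every $T$.
\end{remark}

\section{Optimal architectures}\label{sec:optimal}

\subsection{The layered case}
Let $\beta=1$ if $\Kbb=\Rbb$ and $\beta=2$ if $\Kbb=\Cbb$. Let $\psi=\Gamma'/\Gamma$.

\begin{definition}
Let $T,n\geq1$, $N\geq1+Tn$, $\alpha>0$ and $m=\beta n/2$. The \emph{layered reservoir} of depth $T$, width $n$ and amplitude $\alpha$ is defined as follows. Layer $0$ is a single neuron, which receives the input with weight $\alpha$. Layers $1,\ldots,T$ have $n$ neurons each. The weights from each layer to the next are independent standard Gaussian variables in $\Kbb$, multiplied by $(\frac\beta2e^{-\psi(m)})^{1/2}$. All other entries of $W$ and $u$ are zero.
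\end{definition}

Feedforward chains are a familiar design for memory (\cite{GHS}). The scaling above makes the Lyapunov exponent vanish, a principle also used in \cite{KSK}. The reduction to a random walk in the next proof is the classical one for products of Gaussian matrices (\cite{New}).

\begin{lemma}\label{lem:layered}
In the layered reservoir, $W^{T+1}=0$, and the singular values of $K_T$ are $\alpha e^{S_0},\ldots,\alpha e^{S_T}$, where $(S_t)$ is a centred random walk with $S_0=0$. The variance $v$ of $S_T$ satisfies
\[
v\leq\frac T{2\beta n}\left(1+\frac2{\beta n}\right)\leq\frac{3T}{2n}.
\]
For all $x>0$,
\[
\Pbb\Big(\max_{t\leq T}S_t>x\Big)\leq e^{-x^2/(2v)},\qquad\Pbb\Big(\min_{t\leq T}S_t<-x\Big)\leq\frac v{x^2}.
\]
If $x\leq T$, the second probability is also at most $e^{-x^2/(8v)}$.
\end{lemma}

\begin{proof}
The vector $W^tu$ is supported on layer $t$, so the columns of $K_T$ are orthogonal. The weights entering layer $t$ are independent of $W^{t-1}u$. Hence the ratios $\|W^tu\|_2^2/\|W^{t-1}u\|_2^2$ are independent copies of $e^{-\psi(m)}\gamma_m$. Since $\log\gamma_m$ has mean $\psi(m)$ and variance $\psi'(m)$, the walk $S_t=\log(\|W^tu\|_2/\alpha)$ is centred and $v=T\psi'(m)/4$.

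The series $\psi'(m)=\sum_{k\geq0}(m+k)^{-2}$ shows that $\psi'$ is decreasing and that
\[
\frac1m\leq\psi'(m)\leq\frac1m+\frac1{m^2},\qquad\psi'(m/2)\leq4\psi'(m).
\]
This gives the bound on $v$. The bound $v/x^2$ is Kolmogorov's inequality. By Taylor's formula,
\[
\log\Ebb\,e^{2\theta S_T}=T\big(\log\Gamma(m+\theta)-\log\Gamma(m)-\theta\psi(m)\big)\leq
\begin{cases}2v\theta^2&\text{if }\theta\geq0,\\8v\theta^2&\text{if }-m/2\leq\theta\leq0.\end{cases}
\]
Apply Doob's maximal inequality to $e^{2\theta S_t}$, with $\theta=x/(2v)$ and then with $\theta=-x/(8v)$. The second choice is allowed for $x\leq T$, because $4vm\geq T$.
\end{proof}

\subsection{The optimal dimension and capacity}
We first determine how many neurons are needed for a prescribed horizon.

\begin{theorem}\label{thm:dimension}
Fix $\Kbb$ and $0<\eps<1$. Let $N_{\min}$ be the least dimension of a Gaussian reservoir satisfying $\Pbb(\Scal(T,\eps))\geq1-\delta$. There are constants $c_\eps,C_\eps>0$ such that, for all $0<\delta\leq\frac13$ and $T\geq18\log(3/\eps)/\eps^2$,
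\[
c_\eps\,T^2\log(1/\delta)\leq N_{\min}\leq C_\eps\,T^2\log(1/\delta).
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{thm:horizon}(ii), since $\log\frac1{4\delta(1-\delta)}\geq c\log(1/\delta)$ for $\delta\leq\frac13$.

For the upper bound, let $x=\frac12\log(1/\eps)\leq T$. Consider the layered reservoir with depth $T$, amplitude $\sqrt\eps$ and width $n=\lceil12T\log(2/\delta)/x^2\rceil$. The event $\Scal(T,\eps)$ holds when $\max_t|S_t|\leq x$. By Lemma \ref{lem:layered}, this fails with probability at most $2e^{-nx^2/(12T)}\leq\delta$. The dimension is $1+Tn$.
\end{proof}

We now optimise the number of separated directions in a given dimension. Here the dependence on the resolution is sharp as well.

\begin{definition}
We denote by $\Capa_\Kbb(N,\eps,\delta)$ the largest integer $d$ for which some $\delta$-stable Gaussian reservoir over $\Kbb$, of dimension $N$, satisfies $\Pbb(d_\eps\geq d)\geq\frac12$.
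\end{definition}

\begin{theorem}\label{thm:minimax}
Write $L=\log(1/\eps)$ and $H=\sqrt{N/\log(1/\delta)}$.
\begin{enumerate}
\item[(i)] For all $N\geq2$, $0<\eps\leq\frac12$ and $e^{-N}\leq\delta\leq N^{-2}$,
\[
c\min(N,HL)\leq\Capa_\Kbb(N,\eps,\delta)\leq C\min(N,HL).
\]
\item[(ii)] Let $N\to\infty$ and $\eps\to0$, with $\log N=o(\log(1/\delta))$, $\log(1/\delta)=o(N)$ and $HL=o(N)$. Then
\[
\frac{\Capa_\Cbb(N,\eps,\delta)}{HL}\longrightarrow\sqrt2,\qquad
1-o(1)\leq\frac{\Capa_\Rbb(N,\eps,\delta)}{HL}\leq\sqrt2+o(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Upper bounds.} We always have $d_\eps\leq N$. If $N$ exceeds a universal constant, the exceptional probability in Corollary \ref{cor:barrier} is below $\frac12$, which gives the upper bound in (i). For smaller $N$ it is immediate, since $HL\geq\log2$.

For (ii), fix $0<\omega<1$ and apply Theorem \ref{thm:forgetting} with $p=N^{-3}$ and $\eta=\omega h$. By \eqref{eq:h}, $h=(1+o(1))/(\sqrt2H)$. The exceptional probability is $O(N^{-3/2}/\omega)$. Since $L\to\infty$, the bound \eqref{eq:count} equals $(1+o(1))\sqrt2HL/(1-\omega)$. Now let $\omega\to0$.

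\noindent\textbf{Lower bounds.} Let $D=\log(1/\delta)\geq1$. For $1\leq T\leq N-1$, consider the layered reservoir with depth $T$, width $n=\lfloor(N-1)/T\rfloor$ and amplitude $\alpha=e^{-\sqrt{2vD}}$. By Lemma \ref{lem:layered}, it is $\delta$-stable, and $\min_tS_t\geq-2\sqrt v$ with probability at least $\frac34$. Hence $\Capa_\Kbb\geq T+1$ whenever
\begin{equation}\label{eq:condition}
\sqrt v\,\big(\sqrt{2D}+2\big)\leq L.
\end{equation}

We have $n\geq N/(4T)$, so $v\leq6T^2/N$. The left-hand side of \eqref{eq:condition} is thus at most $10T/H$. Taking $T=\min(N-1,\lfloor HL/10\rfloor)$ proves (i). If this value is $0$, use instead $W=0$ and a unit vector $u$, for which $d_\eps=1$.

For (ii), fix $0<\omega<1$ and take $T=\lfloor(1-\omega)\sqrt\beta\,HL\rfloor$. As $T=o(N)$, the width tends to infinity and $v\leq(1+o(1))T^2/(2\beta N)$. As $D\to\infty$, the left-hand side of \eqref{eq:condition} is at most $(1-\omega+o(1))L$. Thus \eqref{eq:condition} holds for large $N$. Letting $\omega\to0$ gives $\Capa_\Kbb\geq(\sqrt\beta-o(1))HL$.
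\end{proof}

The layered reservoirs above separate the most recent inputs and have independent entries. Thus, under the assumptions of Theorem \ref{thm:minimax}, feedback, correlated weights and the freedom to store other combinations of past inputs improve the capacity by at most a constant factor. In the complex case of part (ii), they bring no improvement to first order.

\section{Concluding remarks and open problems}\label{sec:conclusion}
For centred Gaussian weights, the best separation horizon at a fixed resolution is of order $\sqrt N$, whereas a delay line with random signs reaches $N$. No choice of graph or variance profile closes this gap. We end with the questions that our results do not settle.

Theorem \ref{thm:horizon} and Proposition \ref{prop:average} apply to a constant probability of failure, but their dependence on $1/\eps$ is at least polynomial. Theorem \ref{thm:forgetting} has the sharp logarithmic dependence and counts all directions, but it is informative only when $\delta$ is polynomially small in $N$. We do not know whether Theorem \ref{thm:minimax}(i) holds for a fixed $\delta$. The asymptotic constant in the real case is also known only to lie between $1$ and $\sqrt2$.

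We have required $\|K\|\leq1$, which is a bound for inputs of all lengths. It would be interesting to prove the barrier from the condition number of $K_T$ alone.

Our reservoirs may be scaled by any factor chosen before the Gaussian weights are drawn. A normalisation that depends on the realised matrix, such as division by its spectral radius, is not covered. With shared weights, such a normalisation can break the barrier: a complex delay line whose weights all equal one Gaussian variable $g$ becomes an isometry after division by $|g|$. Whether this can happen with independent entries is open.

Finally, the proof of Lemma \ref{lem:density} uses Gaussian regression. Random signs show that some assumption on the weights is necessary. It remains to decide whether the barrier holds, for every variance profile, for other continuous symmetric laws such as the uniform one.

\end{document}
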